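\documentclass[a4paper]{llncs}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}

\title{A Short Proof of the Hole\v{n}a--Chotard Result\\
on $(1,\lambda)$-ES Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We reprove the main result of Hole\v{n}a and Chotard on the distance of a
$(1,\lambda)$ evolution strategy from a linear constraint, for a constant
step size and movements with a continuous positive density. Under their
conditions of an exponential moment and a mean drift towards the
constraint, geometric ergodicity follows from two one-step inequalities and
Banach's fixed point theorem. No ergodic theorem for Markov chains is
invoked.
\end{abstract}

\section{Basic Setting}

\begin{definition}
\label{des}
Fix integers $d,\lambda\ge2$, a step size $\sigma\in\mathbb{R}_+=(0,\infty)$,
and $n\in\mathbb{R}^d$ whose components $[n]_1,[n]_2$ are positive and whose
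other components vanish. Let the \emph{movements} $M_t^{i,j}$, where
$t,j\in\mathbb{N}$ and $i=1\dots\lambda$, be i.i.d.\ in $\mathbb{R}^d$ with
$\Pr(n^\top M_t^{i,j}<0)>0$. Let $X_0$ be independent of them, with
$n^\top X_0<0$. For $\delta\in[0,\infty]$:
\begin{enumerate}
\item[a)] the \emph{feasible movement} $Z_t^i(\delta)$ is the first term of
$M_t^{i,1},M_t^{i,2},\dots$ that satisfies $n^\top M_t^{i,j}<\delta$;
\item[b)] the \emph{selected movement} $Z_t^\star(\delta)$ is the one among
$Z_t^1(\delta),\dots,Z_t^\lambda(\delta)$ with the largest first component,
a tie going to the lowest index.
\end{enumerate}
The \emph{normalized distances} $D_t$ and the \emph{best solutions} $X_t$
are given by
\begin{gather}
\label{rec}
D_t=-n^\top X_{t-1}/\sigma,\qquad X_t=X_{t-1}+\sigma Z_t^\star(D_t),
\qquad t\in\mathbb{N}.
\end{gather}
\end{definition}

This is the model of \cite{hc13} with a constant step size.\footnote{In
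Definition~1 of \cite{hc13}, the resampling threshold is printed without the
division by the step size. The threshold $D_t$ is the one that expresses
feasibility, and it is the one used in the proofs there.} The values
$\delta=0$ and $\delta=\infty$ are auxiliary; the latter means that nothing
is resampled. Only the first two components affect $D_t$, so from now on all
vectors are projected to $\mathbb{R}^2$. We write $H$, $H_\delta$ and
$H_\delta^\star$ for the distributions of $M_t^{i,j}$, $Z_t^i(\delta)$ and
$Z_t^\star(\delta)$, write $\mathbb{I}_A$ for the indicator of $A$, and put
\begin{gather*}
L_\delta=\{x\in\mathbb{R}^2:n^\top x<\delta\},\qquad
B_x=(-\infty,[x]_1)\times\mathbb{R}.
\end{gather*}
All sets considered are Borel.

\begin{proposition}
The sequence $(D_t)_{t\in\mathbb{N}}$ is a homogeneous Markov chain on
$\mathbb{R}_+$, with the transition kernel
\begin{gather}
\label{ker}
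P(\delta,A)=H_\delta^\star(\{x:\delta-n^\top x\in A\}).
\end{gather}
\end{proposition}
\begin{proof}
By (\ref{rec}), $D_{t+1}=D_t-n^\top Z_t^\star(D_t)>0$. This is a fixed
measurable function of $D_t$ and the array $(M_t^{i,j})_{i,j}$. That array
is independent of $D_1,\dots,D_t$, and its distribution does not depend on
$t$. \qed
\end{proof}

For a signed measure $\mu$ on $\mathbb{R}_+$ and a function $f\ge1$, we use
the notation
\begin{gather*}
\mu(f)=\int f\,d\mu,\qquad \|\mu\|_f=\int f\,d|\mu|,\\
Pf(\delta)=\int f(y)P(\delta,dy),\qquad
\mu P=\int P(\delta,\cdot)\,\mu(d\delta).
\end{gather*}
Let $\mu_+$ be the Lebesgue measure on $\mathbb{R}_+$. We recall the
terminology of \cite{mt93}. The chain is \emph{$\mu_+$-irreducible} if, from
every state, it reaches each $A$ with $\mu_+(A)>0$ with positive
probability. It is \emph{Harris recurrent} if, from every state, it a.s.\
visits each such $A$ infinitely often. It is \emph{aperiodic} if there is no
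family of two or more disjoint nonempty sets through which it moves
cyclically with probability one. It is \emph{positive} if $\pi P=\pi$ for
some probability measure $\pi$. A positive Harris recurrent chain is
\emph{$V$-geometrically ergodic} if $\pi(V)<\infty$ and, for some $r>1$,
$\sum_t r^t\|P^t(\delta,\cdot)-\pi\|_V<\infty$ for all $\delta$.

\section{Properties of the Chain for a Constant Step Size}

Proposition~\ref{main} below is Proposition~2 of \cite{hc13}, which extends
the Gaussian case treated in \cite{cah14}. Of its moment condition, we
retain only the finiteness of one exponential moment.

The shortest earlier proof that we know is in the later report \cite{ch14},
which omits part~2. We take from it the proof of part~1 and the idea, also
present in \cite{cah14,cah15}, of minorizing the kernel after a translation.
The simplification concerns part~4. There, \cite{ch14} verifies two drift
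conditions, the second by a power series and two interchanges of limits, and
then relies on Theorems~9.1.8, 14.0.1 and 15.0.1 of \cite{mt93}. We replace
the drift calculations with the pointwise bound (\ref{dom}), and the three
theorems with the inequality (\ref{key}) and its direct consequences.

Contraction in a suitably weighted total variation norm is the method of
Hairer and Mattingly \cite{hm11}, streamlined by Ca\~nizo and Mischler
\cite{cm21}. Subtracting a minorant $\nu$ from a kernel goes back to
Doeblin; see \cite{kar96,hl23} for its use with weighted norms. We subtract
$\nu$ at \emph{every} state, including those where it is not a minorant. The
contraction can then be checked at one state at a time, without the pairs of
states of \cite{hm11} or the local coupling lemma of \cite{cm21}. The price
is that $\nu$ must be a minorant on a larger set, and here any bounded
interval is available.

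\begin{proposition}
\label{main}
Suppose that $H$ has a continuous strictly positive density $h$, and put
$V_\alpha(\delta)=e^{\alpha\delta}$.
\begin{enumerate}
\item For $\delta\in[0,\infty]$, the distributions $H_\delta$ and
$H_\delta^\star$ have the densities
\begin{gather}
\label{den}
h_\delta(x)=\frac{h(x)\mathbb{I}_{L_\delta}(x)}{H(L_\delta)},\qquad
h_\delta^\star(x)=\lambda h_\delta(x)H_\delta(B_x)^{\lambda-1}.
\end{gather}
\item For every $A$, the map $\delta\mapsto P(\delta,A)$ is continuous on
$\mathbb{R}_+$.
\item The chain is $\mu_+$-irreducible and aperiodic.
\item Suppose in addition that
\begin{gather}
\label{mom}
\int_{\mathbb{R}^2}e^{\varepsilon|n^\top x|}h(x)\,dx<\infty
\quad\text{for some }\varepsilon>0,\\
\label{pos}
\int_{\mathbb{R}^2}n^\top x\,H(B_x)^{\lambda-1}h(x)\,dx>0.
\end{gather}
Then the chain is positive Harris recurrent, and there is $\alpha_n>0$ such
that it is $V_\alpha$-geometrically ergodic for all $\alpha\in(0,\alpha_n)$.
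More precisely, for each such $\alpha$ the invariant distribution $\pi$ has
$\pi(V_\alpha)<\infty$, and there are $C<\infty$ and $\rho\in(0,1)$ with
\begin{gather}
\label{geo}
\|P^t(\delta,\cdot)-\pi\|_{V_\alpha}\le C\rho^tV_\alpha(\delta)
\qquad(\delta>0,\ t\in\mathbb{N}).
\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item We have $H(L_\delta)\ge H(L_0)>0$. Summing over the number $k$ of
rejected movements gives
\begin{gather*}
H_\delta(A)=\sum_{k\ge0}(1-H(L_\delta))^kH(A\cap L_\delta)
=\frac{H(A\cap L_\delta)}{H(L_\delta)}.
\end{gather*}
The $\lambda$ feasible movements are thus independent with density
$h_\delta$, and ties have probability zero. Given that one of them equals
$x$, it is selected when the other $\lambda-1$ lie in $B_x$, which has
probability $H_\delta(B_x)^{\lambda-1}$. Summing over its $\lambda$ possible
indices proves (\ref{den}). Written out,
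\begin{gather}
\label{full}
h_\delta^\star(x)=\frac{\lambda h(x)\mathbb{I}_{L_\delta}(x)
H(B_x\cap L_\delta)^{\lambda-1}}{H(L_\delta)^\lambda}.
\end{gather}

\item Let $v=(0,1/[n]_2)^\top$, so that $n^\top v=1$. For $z\in L_0$ and
$\delta\in[0,\infty)$, put
\begin{gather*}
q_\delta(z)=h_\delta^\star(z+\delta v)
=\frac{\lambda h(z+\delta v)H(B_z\cap L_\delta)^{\lambda-1}}
{H(L_\delta)^\lambda}.
\end{gather*}
This is positive, since $B_z\cap L_\delta$ is open and nonempty. It is
continuous in $\delta$, since $h$ is continuous and lines are $H$-null.
Substituting $x=z+\delta v$ in (\ref{ker}) gives
\begin{gather}
\label{shift}
P(\delta,A)=\int_{L_0}\mathbb{I}_A(-n^\top z)\,q_\delta(z)\,dz.
\end{gather}
Each $q_\delta$ has integral one, so Scheff\'e's argument applies: by
dominated convergence, as $\delta'\to\delta$,
\begin{gather*}
|P(\delta',A)-P(\delta,A)|\le\int_{L_0}|q_\delta-q_{\delta'}|
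=2\int_{L_0}\max\{q_\delta-q_{\delta'},0\}\longrightarrow0.
\end{gather*}

\item By (\ref{shift}), the positivity of $q_\delta$ and Fubini's theorem,
for every $\delta>0$,
\begin{gather}
\label{equ}
P(\delta,A)>0\iff\mu_+(A)>0.
\end{gather}
This gives irreducibility. Each set of a cycle is entered with probability
one from some state, so by (\ref{equ}) its complement is $\mu_+$-null. Two
such sets cannot be disjoint, which gives aperiodicity.

\item \emph{Drift.} Dropping $L_\delta$ from the numerator of (\ref{full})
yields
\begin{gather}
\label{dom}
h_\delta^\star\le h_\infty^\star/H(L_\delta)^\lambda.
\end{gather}
Since $h_\infty^\star\le\lambda h$, the moment generating function
$\varphi(\alpha)=\int e^{-\alpha n^\top x}h_\infty^\star(x)\,dx$ is finite
near $0$ by (\ref{mom}). Hence it is differentiable there, with
$\varphi(0)=1$ and
$\varphi'(0)=-\int n^\top x\,h_\infty^\star(x)\,dx<0$ by (\ref{pos}). So
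$\varphi<1$ on some interval $(0,\alpha_n)$. Fix $\alpha$ in this interval
and $\gamma\in(\varphi(\alpha),1)$, and write $V=V_\alpha$. By (\ref{ker})
and (\ref{dom}),
\begin{gather*}
PV(\delta)-\gamma V(\delta)\le
\Bigl(\frac{\varphi(\alpha)}{H(L_\delta)^\lambda}-\gamma\Bigr)
e^{\alpha\delta}.
\end{gather*}
The right-hand side is continuous on $[0,\infty)$, and it tends to $-\infty$
as $\delta\to\infty$ because $H(L_\delta)\to1$. We can therefore choose
$K>0$, and then $\beta>0$, such that
\begin{gather}
\label{dri}
PV\le\gamma V+K\ \text{ on }\mathbb{R}_+,\qquad
PV\le\gamma V-3K\ \text{ on }(\beta,\infty).
\end{gather}

\emph{Contraction.} By continuity in $\delta$, the function
$\min_{0\le\delta\le\beta}q_\delta$ is positive on $L_0$, and it is
measurable as an infimum over rational $\delta$. Putting it in place of
$q_\delta$ in (\ref{shift}) defines a nonzero measure $\nu$ with
$\nu\le P(\delta,\cdot)$ for all $\delta\in(0,\beta]$. As
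$\nu(V)\le PV(\beta)<\infty$, we may scale $\nu$ down so that $\nu(V)<2K$.
Now choose the constant $a>0$ so that
\begin{gather*}
W=V+a\quad\text{satisfies}\quad\nu(W)=2K.
\end{gather*}
For $\delta\le\beta$, the measure $P(\delta,\cdot)-\nu$ is nonnegative, so
its $W$-norm equals $PV(\delta)+a-2K$. For $\delta>\beta$, its $W$-norm is
at most $PV(\delta)+a+2K$ by the triangle inequality. In both cases,
(\ref{dri}) gives
\begin{gather}
\label{key}
\|P(\delta,\cdot)-\nu\|_W\le\gamma V(\delta)+a-K\le\rho W(\delta),
\end{gather}
where $\rho=\max\{\gamma,1-K/a\}<1$.

The probability measures $\mu$ with $\mu(W)<\infty$ form a complete metric
space under $\|\cdot\|_W$, because $\mu\mapsto W\mu$ identifies them with a
closed set of finite measures under the total variation norm. By
(\ref{dri}), $\mu\mapsto\mu P$ maps this space into itself. For $\mu,\mu'$
in it, $\mu-\mu'$ has total mass zero, so (\ref{key}) yields
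\begin{gather*}
\|\mu P-\mu'P\|_W
=\Bigl\|\int\bigl(P(\delta,\cdot)-\nu\bigr)(\mu-\mu')(d\delta)\Bigr\|_W
\le\rho\|\mu-\mu'\|_W.
\end{gather*}
Banach's fixed point theorem provides $\pi=\pi P$ with $\pi(W)<\infty$.
Iterating from the point mass at $\delta$, we get
\begin{gather*}
\|P^t(\delta,\cdot)-\pi\|_W\le\rho^t\bigl(W(\delta)+\pi(W)\bigr).
\end{gather*}
Since $1\le V\le W$, this proves (\ref{geo}) with $C=1+a+\pi(W)$. In
particular, $P^t(\delta,A)\to\pi(A)$ for all $\delta$ and $A$, so $\pi$ does
not depend on $\alpha$.

\emph{Recurrence.} Let $\mu_+(A)>0$. Then $\pi(A)=\pi P(A)>0$ by
(\ref{equ}). Fix an initial state and $k\in\mathbb{N}$. For $t\ge k$, let
$F_t$ be the event that none of $D_k,\dots,D_t$ lies in $A$, and let
$F=\bigcap_{t\ge k}F_t$. By the Markov property and bounded convergence,
\begin{gather*}
\Pr(F)\le\mathrm{E}\bigl[\mathbb{I}_{F_t}\bigl(1-P^s(D_t,A)\bigr)\bigr]
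\xrightarrow[s\to\infty]{}(1-\pi(A))\Pr(F_t).
\end{gather*}
Letting $t\to\infty$ gives $\Pr(F)\le(1-\pi(A))\Pr(F)$, so $\Pr(F)=0$. As
$k$ was arbitrary, $A$ is a.s.\ visited infinitely often. \qed
\end{enumerate}
\end{proof}

\begin{example}
Let $H$ be Gaussian with mean zero and a positive definite covariance matrix
$\Gamma$. Its density is continuous and positive, and (\ref{mom}) holds.
Under $H$, the conditional mean of $n^\top x$ given $[x]_1$ is
$[\Gamma n]_1[x]_1/\Gamma_{11}$. With $\Phi$ the standard normal
distribution function, the integral in (\ref{pos}) therefore equals
\begin{gather*}
\frac{[\Gamma n]_1}{\sqrt{\Gamma_{11}}}\int_0^\infty
u\bigl(\Phi(u)^{\lambda-1}-\Phi(-u)^{\lambda-1}\bigr)\,d\Phi(u).
\end{gather*}
So (\ref{pos}) holds exactly when $[\Gamma n]_1>0$, which includes the
standard normal movements of \cite{cah14}. This restriction should be added
to Example~1 of \cite{hc13}: it fails for $\Gamma_{11}=\Gamma_{22}=1$,
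$\Gamma_{12}=-\frac12$ and $n=(1,3)^\top$.
\end{example}

\end{document}
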